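# An Exponential Lower Bound for the Derived Problem Treatment of Degeneracy in $L_1$ Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reduced gradient algorithm (RGA) of Shi and Lukas resolves a degenerate point of an $L_1$ estimation problem by a recursion of derived $L_1$ problems. We construct problems in $n$ variables on which this recursion forms at least $2^{n/10}$ derived problems at a single point, for every choice of search directions. The bound holds from a specified starting base, with line search ties settled by largest pivot or least index, and with edges tested for descent before a derived problem is formed, as in the original algorithm. The problems have fewer than $6n$ observations, responses 0 and 1, a totally unimodular design and polynomially bounded integer weights. For unconstrained problems with $m$ observations, we also show that no point takes more than $2^m$ iterations. By contrast, after a perturbation that removes degeneracy, some choice of directions always reaches a solution in $m^{O(\log n)}$ iterations.

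**Key words:** $L_1$ estimation, degeneracy, derived problem, reduced gradient algorithm, stalling, two-way table.

**AMS subject classifications:** 90C05, 90C60, 62J05

**Abbreviated title:** A lower bound for derived $L_1$ problems

## 1. Introduction

Consider the weighted $L_1$ estimation problem

$$\text{minimize}\quad S(x)=\sum_{i=1}^m w_i\,|a_i^Tx-b_i|,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $w_i>0$ and the $a_i$ span $\mathbb R^n$. This is the ordinary unconstrained problem with gradients $w_ia_i$. A *base point* is a point at which the active gradients have rank $n$. It is *degenerate* if more than $n$ residuals vanish there.

The descent methods of [2,3,6,12] move between base points along edges. At a degenerate point, the current base may offer no descent edge, and the usual remedy is perturbation [3,12]. Shi and Lukas [13] instead minimize a derived $L_1$ function of the direction, and treat degenerate points of that function recursively. They prove finiteness and expect the recursion to end early in practice [13, Remark 3.1]. Other recursive treatments of degeneracy are given in [8,14]. We know of no earlier bound on the number of derived problems.

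For the simplex method, Cunningham [7] gave an example of exponential stalling on a network, together with rules that prevent stalling. Kukharenko and Sanità [11] proved that suitable entering and leaving choices escape from any nonoptimal vertex in a linear number of pivots (see also [4]). Exponential bounds for all pivot rules are known for the active set method in nonlinear convex maximization [1], and for all coherent monotone paths on a polytope [5]. Those bounds count moves between distinct vertices. They do not apply to a totally unimodular $L_1$ problem with polynomially bounded integer data, where $S$ takes only polynomially many values at base points.

In this paper, we show that the derived problems alone can make the RGA exponential on such data. Section 2 states the algorithm and proves that at most $2^m$ iterations occur at one point. Sections 3 and 4 give the lower bound of $2^{n/10}$ with $m<6n$. It covers every rule for choosing directions, even one that knows the solution, for a specified starting base and either of two standard tie rules. Each derived problem visits fewer than $3n$ base points during the exponential phase, so the growth comes entirely from the recursion. Thus, for $m=O(n)$, the worst case at one point is $2^{\Theta(n)}$ for both the best and the worst direction rule.

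The doubling pattern of the example is in the tradition of the networks in [7,15]. The new ingredient is a lock that forces every direction rule to follow the pattern, and that is reset by the algorithm's own returns from derived problems.

Section 5 extends the bound to nonoptimal points and to two-way tables. It also adapts an argument of Kalai and Kleitman [9,10] to show that no such bound is possible for the perturbation approach.

## 2. Derived problems and the reduced gradient algorithm

### (I) The algorithm

Level 0 is problem (1.1). Let $\hat x$ be its current base point, $A_1$ the active set, and $c_1=\sum_{i\notin A_1}\operatorname{sign}(a_i^T\hat x-b_i)w_ia_i$ the cost vector. For $k\ge1$, level $k$ is the derived problem

$$\text{minimize}\quad F_k(y)=\sum_{i\in A_k}w_i|a_i^Ty|\quad\text{subject to}\quad -c_k^Ty=1,\quad c_j^Ty=0\ \ (j<k). \tag{2.1}$$

Its current base point $y_k$ has *support* $P_k=\{i\in A_k: a_i^Ty_k\ne0\}$. It defines

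$$A_{k+1}=A_k\setminus P_k,\qquad c_{k+1}=\sum_{i\in P_k}\operatorname{sign}(a_i^Ty_k)\,w_ia_i .$$

When the top level is $k$, the base consists of $c_1,\dots,c_k$ and a set $Z\subseteq A_{k+1}$ of $n-k$ rows. The multiplier $\lambda_q$ of $q\in Z$ is the coefficient of $w_qa_q$ in the expansion of $c_{k+1}$ in this base. We call $q$ *eligible* if $|\lambda_q|>1$.

The following is the procedure of [13, Sections 3 and 4], in exact arithmetic. The start-up of [13, Section 4(II)(i)] is used at every level, and the choice of direction is left free.

**Algorithm 2.1**

1. If no row is eligible, stop: $\hat x$ is optimal.
2. If some eligible row has a descent edge at level $k$, choose any such row and make an exact line search along its edge. Otherwise, choose any eligible row and form the derived problem of level $k+1$, starting on that row's edge.
3. While the top level $k\ge1$ has $F_k(y_k)<1$, discard it and make an exact line search along $y_k$ at level $k-1$. Then return to step 1.

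An *iteration* is one pass through these steps. After a line search, a row whose residual has just vanished enters $Z$. If several rows tie, we take either the one with the largest pivot $|w_ia_i^Td|$, where $d$ is the search direction, or the one with the least index.

### (II) A ratio form

Define

$$\rho_0=1,\quad \ell_1=-c_1,\qquad \rho_k=\frac{\ell_k^Ty_k}{F_k(y_k)},\quad \ell_{k+1}=\ell_k-\rho_kc_{k+1},$$

and let $Y_k=\operatorname{span}(y_1,\dots,y_k)$.

**Lemma 2.1** *Let the top level be $k$.*

(1) *$Y_k$ has dimension $k$ and is the common kernel of the rows in $A_{k+1}$. The form $\ell_{k+1}$ vanishes on it.*

(2) *Level $k$ amounts to maximizing $\ell_k^Ty/F_k(y)$ over rays modulo $Y_{k-1}$. Moreover, $F_k(y_k)<1$ if and only if $\rho_k>\rho_{k-1}$.*

(3) *Let $q\in Z$ and $a_i^Td=\delta_{iq}$ for $i\in Z$. Then $q$ is eligible if and only if $|\ell_{k+1}^Td|>\rho_kw_q$. Its edge is $\pm d$ modulo $Y_k$, with the sign that makes $\ell_{k+1}$ positive. The edge is descent if and only if $|\ell_{k+1}^Td|>\rho_kF_{k+1}(d)$.*

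**Proof.** (1) The matrix $(c_i^Ty_j)_{i,j\le k}$ is triangular with diagonal $-1$, so $\dim Y_k=k$. The rows of $A_{k+1}$ vanish on $Y_k$ and include $n-k$ independent ones. The last claim follows by induction, since $c_{k+1}^Ty_k=F_k(y_k)$ and $c_{k+1}$ vanishes on $Y_{k-1}$.

(2) We have $\ell_k=-\sum_{j\le k}\rho_{j-1}c_j$, so $\ell_k^Ty=\rho_{k-1}$ on the feasible set of (2.1). Each ray modulo $Y_{k-1}$ on which $\ell_k$ is positive contains exactly one feasible point.

(3) Modulo $Y_k$, we may assume $c_j^Td=0$ for $j\le k$. Then $\lambda_qw_q=c_{k+1}^Td=-\ell_{k+1}^Td/\rho_k$, and the slope along $\pm d$ is $\pm c_{k+1}^Td+F_{k+1}(d)$. ■

Both cases of step 2 can now be described in the same way. The chosen row is *released* from $Z$, and its edge becomes the ray of a new top level. While the top ratio exceeds the one below it, the top level *collapses* into the level below by a line search. The iteration ends either with a move from $\hat x$ or in a *settled* state, meaning one with $1=\rho_0\ge\rho_1\ge\dots\ge\rho_k$.

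### (III) An upper bound

**Theorem 2.1** *For any choice of directions and any tie rule, no two settled states at $\hat x$ have the same top active set $A_{k+1}$. Hence at most $2^{|A_1|}\le2^m$ iterations take place at $\hat x$.*

**Proof.** In a settled state, for $1\le j\le k$ and $y\in Y_k$,

$$\ell_j^Ty=\sum_{i=j}^k\rho_i\,c_{i+1}^Ty\le\rho_jF_j(y),$$

with equality at $y_j$. Thus $\rho_j$ is the maximum of $\ell_j^Ty/F_j(y)$ over $Y_k\setminus Y_{j-1}$.

Suppose two settled states have the same top active set, and therefore the same $Y_k$ and $k$. Some line search at a level at most $k$ occurs between them. Let $j$ be the lowest such level. Then $\ell_j$, $F_j$ and $Y_{j-1}$ are the same in both states, while $\rho_j$ has strictly increased. This contradicts the formula for $\rho_j$. ■

## 3. Construction of the example

### (I) A network of switches

Let $N\ge2$ be even. There are switches $1,\dots,N$ and a root $N+1$. Put $\alpha(j)=j+2$ for odd $j$, and $\alpha(j)=N+1$ for even $j$. Switch $j$ points to $\alpha(j)$ when it is *down* and to $j+1$ when it is *up*.

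The *route* is the path from 1 to the root. A switch is *satisfied* if it is up and on the route, or down and off it.

**Lemma 3.1** *Start with all switches down and allow two moves:*

- *lower an up switch that is off the route;*
- *when all up switches are on the route, raise the last down switch on the route.*

*Any sequence of moves that leaves no down switch on the route contains exactly $r(N)=2^{N/2+1}-2$ raises. Switch 1 is first raised in raise number $2^{N/2}-1$.*

**Proof.** Lowering does not change the route, and all switches off the route are down before each raise. So the sequence of raises is determined.

Initially the route begins $1,3$, and switches $3,\dots,N$ make $r(N-2)$ raises. Then switch 1 is raised. The route becomes $1,2,N+1$, and all later switches are lowered. Next switch 2 is raised, the route begins $1,2,3$, and another $r(N-2)$ raises follow. Thus $r(N)=2r(N-2)+2$ with $r(0)=0$. ■

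### (II) The estimation problem

Switch $j$ has five variables $u_j,t_j,v_j,z_{j1},z_{j2}$, so $n=5N$. We set $u_{N+1}=0$ and call $z_{j1},z_{j2}$ the *keys* of switch $j$. Let

$$W_j=40Nj,\quad \Omega=400N^4,\quad \Gamma=10N\Omega,\quad M=8N\Gamma,\quad \varepsilon=\frac1{200N^2\Gamma^2},\quad \Theta=\Gamma .$$

Table 3.1 lists the 14 rows of each switch. We use the name of a row for its linear form too.

**Table 3.1** Rows of switch $j$, with $h=1,2$

| Row $i$ | $a_i^Tx$ | Weight $w_i$ | Nominal price $\gamma_i$ |
|---|---|---|---|
| $V_j$ | $t_j-v_j$ | $200N^3$ | $2j-1$ |
| $H_j$ | $u_{j+1}-v_j$ | $100N^3$ | $2j-1$ |
| $C_j$ | $u_{\alpha(j)}-v_j$ | $W_j$ | $2j-1$ |
| $X_j$ | $t_j-u_{j+1}$ | $M$ | $2j$ |
| $L_j$ | $u_j-u_{\alpha(j)}$ | $W_j$ | $2j$ |
| $U_j$ | $t_j-u_j$ | $W_j$ | $2j$ |
| $B_{jh}$ | $t_j-z_{jh}$ | $8$ | $2j$ |
| $K_{jh}$ | $z_{jh}-u_{\alpha(j)}$ | $4$ | $4N-2j+h$ |
| $E_{jh}$ (two copies) | $z_{jh}-u_j$ | $3$ each | $4N-2j+h$ |

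We will use the following totals. The rows $K,E,B$ weigh $36N$ altogether. With the rows $L,U,C$, they weigh less than $100N^3$. All rows other than the $X_j$ weigh at most $\Omega$, and the total weight $\bar w$ is at most $9N^2\Gamma$.

Define the linear form

$$s^Tx=\Gamma\Big(\sum_{j=1}^Nu_j-(N+1)u_1\Big).$$

Each $u_i$ is the sum of the $L_j$ along the path $i,\alpha(i),\dots$. Hence $s=\Gamma\sum_j\kappa_jL_j$ with integers $|\kappa_j|\le N$. Put $g_i=w_i(\Theta+\gamma_i)$, increased by $\Gamma\kappa_j$ when $i=L_j$. The problem is

$$\text{minimize}\quad S(x)=\sum_iw_i|a_i^Tx|+\sum_i(w_i-\varepsilon g_i)\,|a_i^Tx-1|. \tag{3.1}$$

It has $m=28N$ observations. Since $0<\varepsilon g_i<w_i$, each pair of terms is minimized only when $a_i^Tx=0$, so $\hat x=0$ is the unique solution.

The design is an incidence matrix of a directed graph with the root column deleted, and so is totally unimodular. Multiplication by $1/\varepsilon$, which does not affect the algorithm, makes the weights integers of size $O(n^{18})$.

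Number the observations with response 0 first, in the order $X,L,V,K,U$, followed by the rest. The starting base is given by the first $n$ observations, namely the rows $X,L,V,K$. From now on, a "row" means an observation with response 0. At $\hat x=0$ these form $A_1$, and $\ell_1=\sum_i(w_i-\varepsilon g_i)a_i$.

### (III) Trees and their directions

Each key is either *free* or *attached*, and the keys of an up switch are always attached. Let $D_j=L_j$ and $O_j=U_j$ if $j$ is down, and interchange them if $j$ is up.

The *tree* $T$ consists of all $V_j$, $X_j$ and $D_j$, the row $K_{jh}$ for each free key, and one copy of $E_{jh}$ for each attached key. We identify a key with its row in $T$. These rows form a spanning tree on the variables and the root. The starting base is the tree with all switches down and all keys free.

For $q\in T$, define $d(q)$ by $a_i^Td(q)=\delta_{iq}$ for $i\in T$. Up to sign, it is the indicator vector of the subtree that $q$ separates from the root.

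Let $R_j$ consist of $O_j$ together with $B_{j1},B_{j2}$ if $j$ is down, or together with $K_{j1},K_{j2}$ if $j$ is up.

**Lemma 3.2** *On the rows of switch $j$, the nonzero values of its directions are as follows.*

| Direction | Value $+1$ | Value $-1$ |
|---|---|---|
| $d(V_j)$ | $V_j,H_j,C_j$ | none |
| $d(X_j)$ | $X_j$, $R_j$ | $H_j,C_j$ |
| $d(z_{jh})$ | $K_{jh}$, both $E_{jh}$ | $B_{jh}$ |
| $d(L_j)$ | $L_j$; $K_{jh}$ for attached keys | $U_j$; $B_{jh}$ for attached keys; both $E_{jh}$ for free keys |
| $d(U_j)$ | $U_j,B_{j1},B_{j2}$ | $L_j,K_{j1},K_{j2}$ |

*All of them vanish on the rows of later switches. On an earlier switch $i$, the directions $d(V_j)$ and $d(z_{jh})$ vanish. Each of $d(X_j)$ and $d(D_j)$ takes a common value $\sigma\in\{0,\pm1\}$ on $R_i$, the value $-\sigma$ on $C_i$, and zero on the other rows of switch $i$.*

*Finally, $s^Td(D_j)$ is positive if $j$ is satisfied, and negative otherwise.*

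**Proof.** Let $\eta_j=t_j-u_{\alpha(j)}$. It equals $X_j$ plus a combination of rows $X_l,D_l$ with $l>j$. We have

$$H_j=V_j-X_j,\qquad C_j=V_j-\eta_j,\qquad O_j=\eta_j-D_j .$$

The remaining rows are expressed as follows.

- For a free key, $E=K-L_j$ and $B=\eta_j-K$.
- For an attached key of a down switch, $K=E+L_j$ and $B=\eta_j-L_j-E$.
- For a key of an up switch, $K=E+\eta_j-U_j$ and $B=U_j-E$.

These identities give all the stated values.

Let $b\in[1,N]$ be the number of switches whose path to the root contains $j$. Then $s^Td(L_j)$ is $\Gamma(b-N-1)$ if $j$ is on the route, and $\Gamma b$ otherwise. For $d(U_j)$ the signs are reversed. ■

### (IV) Prices and line searches

Write $\rho_k=1-\varepsilon(\Theta+p_k)$ and call $p_k$ the *price* of level $k$. Thus $p_0=-\Theta$, and a state is settled when the prices are nondecreasing. For $i\in P_k$, put $p(i)=p_k$.

Call a vector *positive* if its values on the current active set $A$ are all 0 or 1, and not all 0. Suppose the ray of every level was positive when that level was formed. Then, by induction, $\ell_{k+1}=\sum_{i\in A}w_ia_i-\varepsilon G$, where $A=A_{k+1}$ and

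$$G=s+\sum_{i\in A}w_i(\Theta+\gamma_i)a_i+\sum_{i\notin A}w_i(\gamma_i-p(i))a_i .$$

A positive vector $d$ with support $P\subseteq A$ would therefore give a new level the price

$$p(d)=\frac{s^Td+\sum_{i\in P}w_i\gamma_i+\sum_{i\notin A}w_i(\gamma_i-p(i))\,a_i^Td}{w(P)},\qquad w(P)=\sum_{i\in P}w_i. \tag{3.2}$$

Every vector used below is an indicator vector up to sign. So it has values $0,\pm1$ on the rows, and $s^Td$ is a multiple of $\Gamma$ with $|s^Td|\le N\Gamma$. Every price of a level $k\ge1$ found below has modulus at most $\Gamma/2$. Consequently,

$$\varepsilon|G^Td|<0.1,\qquad |1-\rho_k|\,\bar w<0.1. \tag{3.3}$$

**Lemma 3.3** *Let $d$ be positive with support $P$. Suppose that each inactive row on which $d$ is nonzero has price in $[0,5N]$ and is not an $X$ row.*

(1) *If $X_j$ is the only $X$ row in $P$, then $|p(d)-2j|\le1/4$.*

(2) *If $P$ contains $L_j$ or $U_j$ but no $X$ row, then $|p(d)|\le\Gamma/20$. Moreover, $p(d)\ge5N$ if $s^Td>0$, and $p(d)<0$ if $s^Td<0$.*

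**Proof.** In (1), subtract $2j$ from (3.2). The numerator then has modulus at most $N\Gamma+5N\Omega$, and $w(P)\ge M=8N\Gamma$.

In (2), the two sums in (3.2) total at most $5N\Omega=\Gamma/2$ in modulus, while $40N\le w(P)\le\Omega$. ■

**Lemma 3.4** *Let $q\in Z$, $d=d(q)$ and $\nu=\sum_{i\in A}w_ia_i^Td$.*

(1) *If $d$ is not positive, its edge is not descent. If also $|\nu|<w_q$, then $q$ is not eligible.*

(2) *If $d$ is positive, its edge is descent exactly when $p(d)<p_k$. If its support contains more than one row, then $q$ is eligible.*

**Proof.** We have $\ell_{k+1}^Td=\nu-\varepsilon G^Td$, where $\nu$ is an integer. In (1), both signs occur on $A$, so $|\nu|\le F_{k+1}(d)-2$. In (2), $\nu=F_{k+1}(d)$. Apply Lemma 2.1(3) and (3.3). ■

**Lemma 3.5** *Let levels $k\ge1$ and $k+1$ have positive rays $y$ and $d$, with $p_{k+1}<p_k$. Let $\mu=\min_{i\in P_k}a_i^Td$, and suppose $d'=d-\mu y$ has values 0 and 1 on $A_k$. Then the collapse gives level $k$ the ray $d'$. The rows that tie are those $i\in P_k$ with $a_i^Td=\mu$, and the heaviest of them has the largest pivot.*

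**Proof.** The ratio $\rho'$ of $d'$ at level $k$ is a weighted mean of $\rho_k$ and $\rho_{k+1}$, and $\rho'>\rho_k$. Scale $y$ and $d'$ so that $\ell_k$ equals 1 on both.

No residual changes sign on the segment between them, so $F_k$ decreases linearly from $1/\rho_k$ to $1/\rho'$. At the end of the segment, each of the stated rows vanishes and increases the slope by $2w_i/(\rho_kw(P_k))$. By (3.3), this exceeds $1/\rho_k-1/\rho'$. So any one of these rows makes the slope positive, and the search ends there. Their pivots are proportional to their weights. ■

In every tie below, the heaviest row also has the least index, apart from an immaterial choice between two copies of $E_{jh}$. Thus the two tie rules agree.

## 4. Behaviour of the RGA on the example

### (I) Regular states

We describe a state by a tree $T$ and a *stack* $q_1,\dots,q_k$ of distinct rows of $T$. Level $i$ has the ray $d(q_i)$, and $Z=T\setminus\{q_1,\dots,q_k\}$. A change of $T$ within $A_i$ does not alter the rays below level $i$, since they vanish on $A_i$.

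The *list* is $V_1,X_1,\dots,V_N,X_N$, followed by the keys of the down switches in order of nominal price. Hence keys of later switches come first, and $z_{j2}$ directly follows $z_{j1}$.

**Definition 4.1** A state is *regular* if the following hold.

**(R1)** The stack is an initial segment of the list, called the *prefix*, possibly followed by one *extra* item that is not the next item of the list. The extra is one of:

- a row $V_l$;
- a key of a down switch $l$, with $X_l$ in the prefix;
- the row $D_l$ of a satisfied switch, with $X_l$ in the prefix and each key of $l$ either attached or in the prefix.

**(R2)** Both keys of every down switch on the route are free.

**(R3)** If $j$ is unsatisfied and up, then $X_j$ is not below the top of the stack. If $j$ is unsatisfied and down, then $z_{j2}$ is not below the top.

The starting state, with empty stack, is regular.

**Lemma 4.1** *Under (R1), every level has a positive ray and the state is settled. The supports and prices are as follows.*

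| Item | Support | Price |
|---|---|---|
| $V_j$ | $V_j,H_j,C_j$ | $2j-1$ |
| $X_j$ | $X_j$, $R_j$ | within $1/4$ of $2j$ |
| $z_{jh}$ | $K_{jh}$, both $E_{jh}$ | within $1/4$ of $4N-2j+h$ |
| $L_j$ | $L_j$; $K_{jh}$ for keys not in the prefix | at least $5N$ |
| $U_j$ | $U_j,B_{j1},B_{j2}$ | at least $5N$ |

**Proof.** Proceed up the stack using Lemma 3.2. When $X_j$ or $D_j$ is reached, the rows $C_i$ and $R_i$ with $i<j$ are already inactive, which gives the supports.

The prices of $X_j$ and $D_j$ follow from Lemma 3.3. Formula (3.2) gives $2j-1$ for $V_j$. For a key of nominal price $\gamma$, it gives $\gamma-\frac8{10}(2j-p(X_j))$. These prices increase along the stack. ■

### (II) The available edges

**Lemma 4.2** *In a regular state, let $q\in Z$.*

(1) *If there is no extra and $d(q)$ is not positive, then $q$ is not eligible.*

(2) *The next item of the list, if there is one, has a positive direction. If there is an extra, its edge is descent.*

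(3) *For an unsatisfied switch $j$, the direction $d(D_j)$ is positive exactly when the prefix ends in $X_j$ (for $j$ up) or in $z_{j2}$ (for $j$ down). In that case there is no extra, and the price is negative.*

(4) *Suppose there is no extra. Apart from the case in (3), a positive $d(q)$ is not descent, and $q$ is the next item or a permitted extra.*

(5) *Suppose there is an extra and $d(q)$ is descent. Then $q$ is the next item or a permitted extra for the same prefix. Also, $d(q)$ vanishes on the support of the extra, except that a key under the extra $L_l$ of its own switch has value 1 on its own $K$ row.*

**Proof.** We consider each type of row, using Lemmas 3.2–3.4 and 4.1.

(a) *$q=V_l$.* The direction is positive with price $2l-1$, and vanishes on all inactive rows.

(b) *$q=X_l$.* If $V_l$ is not on the stack, the direction is $-1$ on the active row $H_l$. Its other nonzero values, apart from that on $X_l$, lie on rows of total weight less than $100N^3$. Hence $0<\nu<M$.

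If $V_l$ is the extra, the direction is either not positive or has price at least $2l-1/4$. In neither case is it descent.

If $V_l$ is in the prefix, then $X_l$ is the next item. Its direction is positive, vanishes on the support of any extra, and has price within $1/4$ of $2l$.

(c) *$q$ is a key of switch $l$, with nominal price $\gamma$.* If $X_l$ is not on the stack, the direction is not positive and $\nu=4+6-8=2$.

If $X_l$ is on the stack, $l$ is up and $U_l$ is not the extra, the direction is not positive and $\nu=6-8=-2$. In both cases $|\nu|<3\le w_q$.

If $U_l$ is the extra, with price $p\ge5N$, the direction is positive. Since $\gamma\ge2N+1$, its price is

$$\tfrac16\big[6\gamma+4(\gamma-p(X_l))-8(2l-p)\big]>p,$$

so it is not descent.

If $X_l$ is on the stack and $l$ is down, the direction is positive. Unless the extra is $L_l$, it vanishes on the support of any extra and has price within $1/4$ of $\gamma$. If the extra is $L_l$, with price $p\ge5N$, then $\gamma\le4N$ gives the price

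$$\tfrac16\big[6\gamma+4(\gamma-p)-8(2l-p(X_l))\big]<p,$$

so the edge is descent.

(d) *$q=D_l$.* If $X_l$ is not on the stack, the direction is $-1$ on the active row $O_l$. The contributions of $D_l$ and $O_l$ to $\nu$ cancel. Suppose there is no extra. For $i<l$, the contributions of $O_i$ and $C_i$ also cancel or are both absent, unless the top is $V_i$. Hence $|\nu|\le(W_l-40N)+36N<W_l$.

Now let $X_l$ be on the stack. If some free key of $l$ is not on the stack, the direction is $-1$ on its $E$ rows. With no extra, each key off the stack contributes $-6$ to $\nu$ if free and $+4$ if attached. Thus $W_l-12\le\nu\le W_l-2$.

In all other cases the direction is positive. It vanishes on the support of any extra $D_i$, so Lemma 3.3 applies. The price is at least $5N$ if $l$ is satisfied, and negative otherwise.

If $l$ is unsatisfied and up, positivity requires $X_l$ on the stack. If $l$ is unsatisfied and down, it requires both keys on the stack, by (R2). Condition (R3) then places $X_l$ or $z_{l2}$ at the top, as the last item of the prefix. This proves (3). The other statements follow by comparing the prices in (a)–(d) with Lemma 4.1. ■

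### (III) The lower bound

**Lemma 4.3** *Suppose the state is regular and some down switch is on the route. Then the algorithm does not stop, and every possible iteration ends in a regular state at $\hat x=0$. The iteration either leaves the switches unchanged or makes one of the moves of Lemma 3.1.*

**Proof.** There are four cases.

*Case 1: there is no extra, and no switch meets the condition of Lemma 4.2(3).* No edge is descent. By (R3), the second key of a down switch on the route is not on the stack, so the list has a next item. This item is eligible by Lemma 3.4(2).

The algorithm therefore forms a derived problem. By Lemma 4.2(1) and (4), the released row is the next item or a permitted extra. The case assumption preserves (R3).

*Case 2: there is an extra.* By (R3), the list again has a next item, and its edge is descent. So the algorithm must choose a descent edge $d(q)$.

By Lemma 4.2(5), we have $\mu=0$ in Lemma 3.5, and the heaviest row in the support of the extra is among those tied. That row enters $Z$; it is $V_l$, $K_{lh}$ or $D_l$. The tree is unchanged, except that an extra key becomes free if it was attached. The row $q$ takes the place of the extra, and the new state is regular.

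*Case 3: the top is $X_j$, with $j$ up and off the route.* The only descent edge is $d(U_j)$. It is 0 on $X_j$ and $-1$ on $R_j=\{L_j,K_{j1},K_{j2}\}$. Hence $L_j$ enters, and the new ray is $d(U_j)+d(X_j)$.

This ray is the direction of $X_j$ in the tree with $j$ down and both keys attached. Thus $j$ is lowered. The route and the stack are unchanged, and the state is regular.

*Case 4: the top is $z_{j2}$, with $j$ down and on the route.* Every $X_l$ is below the top, and so are the keys of all down switches $l>j$. By (R3), all up switches are on the route, and $j$ is the last down switch on it.

The only descent edge is $d(L_j)$. It is 0 on $K_{j2}$ and $-1$ on the rows $E_{j2}$. So a copy of $E_{j2}$ enters, and the ray becomes $d(L_j)+d(z_{j2})$. Its price is negative by Lemma 3.3(2), so the collapse continues. In the same way, a copy of $E_{j1}$ enters, and the ray becomes

$$d^*=d(L_j)+d(z_{j1})+d(z_{j2}),$$

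with support $\{L_j,K_{j1},K_{j2}\}$.

The vector $d^*$ vanishes on all rows of later switches, and its price stays negative by Lemma 3.3(2). It therefore collapses through all their levels. At each of these the whole support ties, and the row $K_{lh}$, $X_l$ or $V_l$ enters. In particular, *the keys of every down switch $l>j$ become free*.

At the level of $X_j$, the vector $d^*$ is 0 on $X_j$ and $-1$ on $R_j=\{U_j,B_{j1},B_{j2}\}$. Thus $U_j$ enters. The new ray $d^*+d(X_j)$ is the direction of $X_j$ in the tree with $j$ up. The stack is now $V_1,X_1,\dots,V_j,X_j$, which is settled by Lemma 4.1.

So $j$ has been raised. The route is unchanged as far as $j$, and all later down switches have free keys. Hence (R2) and (R3) hold. ■

**Theorem 4.1** *Let $n$ be a positive multiple of 10. Start Algorithm 2.1 on problem (3.1) at $\hat x=0$, with the first $n$ observations as base and with ties settled by largest pivot or least index.*

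*Then, for every choice of directions, the algorithm forms at least $2^{n/10}$ derived problems at $\hat x$ before it stops. The recursion reaches depth at least $2n/5+2$. Until the last raise of a switch, no derived problem visits as many as $3n$ base points.*

**Proof.** The run is finite by Theorem 2.1. By Lemmas 4.3 and 3.1, it contains $2^{N/2+1}-2$ raises.

The stack has height at least $2N+2$ just before a raise, and at most $2N$ just after it. The height grows only when a derived problem is formed. So at least two are formed for each raise, and $N/2=n/10$.

Within one derived problem, base points do not repeat and are determined by their supports. Each switch gives rise to at most 12 supports in the proofs above, and $12N<3n$. ■

## 5. Further examples and comparison with perturbation

The first example shows that finding a descent direction can be as slow as recognizing a solution. Both examples use the tie rules of Theorem 4.1.

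**Example 5.1** (a nonoptimal point) Change $\Theta$ to $-2$, and change the nominal prices of $V_1,H_1,C_1$ to 2. The weights in (3.1) remain positive, and now $p_0=2$.

While switch 1 is down, (3.2) gives both $V_1$ and $X_1$ the price 2 exactly. Equal prices do not give descent. Hence the proofs of Section 4 apply unchanged until switch 1 is first raised.

At that raise, the new ray $d$ of $X_1$ has support $\{X_1,L_1,K_{11},K_{12}\}$ and $s^Td=-N\Gamma$. By (3.2), its price is less than 2. It collapses into level 1 and gives $\rho_1>1$, which is a descent direction for $S$.

Thus 0 is not optimal. Nevertheless, by Lemma 3.1, every run from the same starting base forms at least $2(2^{N/2}-1)\ge2^{n/10}$ derived problems before leaving it.

**Example 5.2** (a two-way table) Give each variable $\xi$, and the root, a row effect $r_\xi$ and a column effect $e_\xi$, with $e_{\rm root}=0$. Replace each form $\xi-\xi'$ in Table 3.1 by $r_\xi-e_{\xi'}$. Add the diagonal observations $r_\xi-e_\xi$, with response 0 and weight $3\bar w$, and put them in the starting base. This is the additive model for an incomplete weighted table with 0–1 responses.

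The vector $\ell_{k+1}$ is a combination of the original rows with coefficients at most $2w_i$ in modulus. The direction $d$ of a diagonal row is an indicator vector up to sign. So $|\ell_{k+1}^Td|\le2\bar w<3\rho_k\bar w$, and no diagonal row becomes eligible before the last raise.

The run therefore stays in the subspace $r=e$ and coincides with that of Theorem 4.1. It forms at least $2^{n/10}$ derived problems for a table with $2n+1$ parameters.

The next result adapts the argument of Kalai and Kleitman [9,10] to exact line searches.

**Theorem 5.1** *If (1.1) is nondegenerate, then from every base point some choice of directions takes the RGA to a solution in at most $2m(n+1)^{\lfloor\log_2m\rfloor+1}$ iterations.*

**Proof.** A *face* of dimension $e$ is obtained by holding $n-e$ rows of a base active. If a base point does not minimize $S$ on a face containing it, some row that is not held is eligible.

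Let $f(e,t)$ be the least integer with the following property. From any base point of any face of dimension $e$, the points reachable within the face in at most $f(e,t)$ iterations either include a minimizer on the face, or between them have at least $2^t$ active rows that are not held. Clearly $f(0,t)=f(e,0)=0$. We claim that

$$f(e,t)\le2f(e,t-1)+f(e-1,t)+1 .$$

Suppose no minimizer is reachable within the number of iterations on the right. Within $f(e,t-1)$ iterations we can reach a set $R$ of at least $2^{t-1}$ rows. Choose the row in $R$ whose subface has the least minimum of $S$, move to it, and hold it.

Within $f(e-1,t)$ more iterations, either $2^t$ rows are reachable, which proves the claim, or we can reach the minimum on that subface. After one further descent step, no row of $R$ can become active again. Another $f(e,t-1)$ iterations then make $2^{t-1}$ new rows reachable. This proves the claim.

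The function $\phi=(f+1)/2^t$ satisfies $\phi(e,t)\le\phi(e,t-1)+\phi(e-1,t)$. Therefore $\phi(e,t)\le\binom{e+t}{t}\le(e+1)^t$. Take $e=n$ and $t=\lfloor\log_2m\rfloor+1$, so that $m<2^t\le2m$. ■

A sufficiently small generic perturbation of the responses makes any problem (1.1) nondegenerate, and an optimal base of the perturbed problem is optimal for the original one. So the perturbed form of (3.1) has a run of length $n^{O(\log n)}$ from the same starting base. Every run with derived problems has length $2^{\Omega(n)}$.

**Remark 5.1** Theorem 5.1 asserts that a short run exists; it does not give an efficient rule for finding one. Theorem 4.1 uses the tie rule to free the keys in Case 4, and it uses the test for descent edges in Cases 2–4. We make no claim for arbitrary tie-breaking, for variants that omit this test, or for a start from artificial constraints.
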